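\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bolda}{\mathbf{a}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldC}{\mathbf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simple and Exact Computation of the Anchor Energy Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anchor Energy (AE) distance compares two weighted point sets that do not share an ambient space. For sets of $n$ and $m$ points it combines quadratically many 1D transport costs, so direct evaluation takes cubic time. Sato, Cuturi, Yamada and Kashima reduced this to $O((n^2+m^2)\log(nm))$ with a sweep line and balanced trees. They state the bound for every integer exponent $p\ge1$ and give the argument for $p=1$. We present a shorter proof that covers all these exponents at once and needs no data structure beyond sorted lists. After one sort, AE becomes a sum of inner products of interval indicators, and this sum is evaluated by repeatedly adding neighboring functions. The proof consists of two elementary identities and the binomial theorem.
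\end{abstract}

\section{Introduction}

A Wasserstein distance requires a cost between the points of the two measures being compared. For two shapes or two graphs, we often know only the costs inside each object. The Gromov--Wasserstein distance \citep{memoli} is designed for this situation, but it leads to a nonconvex quadratic program. A cheaper option, also studied by \citet{memoli}, is to describe each point by the distribution of its distances to the points of its own space, and to compare these distributions on the real line.

\textbf{Anchor Energy and the Sweep Line.}
\citet{sato} defined AE by applying the energy distance \citep{szekely} to this description. Their main result is that AE can be evaluated exactly in time quasi-linear in the size of the two cost matrices. Their algorithm, SL-AE, writes each $1$-Wasserstein distance as the area between two cumulative distribution functions (CDFs) and sweeps over all CDFs together. Whenever one CDF jumps, the total gap between the two families is corrected by range queries in balanced trees. We know of no other proof of their bound. Later work uses quantile functions to define other fast, sliced distances for the same data \citep{pieninga,pieningb}.

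\textbf{From Trees to Merges.}
Evaluating a sum over pairs by halving and merging is a classical idea. It appears for Kendall's $\tau$ \citep{knight}, dominance counting \citep{bentley}, and the $L_2$-discrepancy \citep{heinrich}. Closest to our method is the work of \citet{chaudhuri}, who replaced the tree-based distance covariance algorithm of \citet{huo} by a merge sort. They sort one coordinate to remove an absolute value, expand the resulting products, and merge along the other coordinate. We borrow this plan, and prove the version that we need.

\textbf{Contributions.}
We give a simpler proof of the bound of \citet{sato}, for arbitrary weights, arbitrary real costs, and every integer $p\ge1$. Our observation is that cutting the quantile functions into their individual steps turns AE into a sum of inner products (Proposition~\ref{prop:steps}). Steps of different anchors can then be added together \emph{before} they are compared (Proposition~\ref{prop:halve}), and this alone gives the speedup. Apart from sorting, the only result we import is the textbook formula for optimal transport on the line.

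\section{Transport on the Line and Anchors}

Following \citet{sato}, an \emph{MMSet} of size $n$ is a pair $S=(\bolda,\boldC)$, where $\bolda\in\mathbb{R}_+^n$ sums to one and $\boldC\in\mathbb{R}^{n\times n}$ is any matrix. As in their analysis, arithmetic operations and comparisons have unit cost. We write $\ip{f}{g}=\int_0^1 f(t)g(t)\,\mathrm{d}t$, and $|I|$ for the length of an interval $I$.

\textbf{Wasserstein Distance.}
Let $\mu,\nu$ be finitely supported probability measures on $\mathbb{R}$, and let $p\ge1$. The cost $W_p^p(\mu,\nu)$ is the minimum of $\mathbb{E}|X-Y|^p$ over couplings $(X,Y)$ of $\mu$ and $\nu$. A \emph{quantile function} of $\mu$ is a nondecreasing function $Q_\mu$ on $[0,1)$ that maps the uniform distribution to $\mu$. It is standard \citep[Chapter~2]{santambrogio} that
\begin{equation}\label{eq:quantile}
W_p^p(\mu,\nu)=\int_0^1|Q_\mu(t)-Q_\nu(t)|^p\,\mathrm{d}t.
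\end{equation}

\textbf{Anchor Distributions.}
Take two MMSets $S^1=(\bolda^1,\boldC^1)$ and $S^2=(\bolda^2,\boldC^2)$ of sizes $n$ and $m$, not both $1$. Point $i$ of $S^k$, called an anchor, is represented by the distribution
\[
\rho_i^k=\sum_j\bolda_j^k\,\delta_{\boldC_{ij}^k}.
\]
We call each term of such a sum an \emph{atom}. Distinct atoms may share a location, and an atom may have mass zero.

\section{Anchor Energy as a Quadratic Form}

\textbf{Anchor Energy (AE).}
The quantity to be computed is
\[
\mathrm{AE}_p(S^1,S^2)
=2\sum_{i,j}\bolda_i^1\bolda_j^2\,W_p^p(\rho_i^1,\rho_j^2)
-\sum_{i,j}\bolda_i^1\bolda_j^1\,W_p^p(\rho_i^1,\rho_j^1)
-\sum_{i,j}\bolda_i^2\bolda_j^2\,W_p^p(\rho_i^2,\rho_j^2).
\]

\textbf{Signed Weights.}
There is no need to keep the two families apart. For finitely supported probability measures $\rho_1,\dots,\rho_N$ on $\mathbb{R}$ and $\boldw\in\mathbb{R}^N$, let
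\[
E_p(\boldw)=\sum_{i,j=1}^N\boldw_i\boldw_j\,W_p^p(\rho_i,\rho_j).
\]
If we list all $n+m$ anchor distributions together, then there are $n^2+m^2$ atoms, and
\begin{equation}\label{eq:signed}
\mathrm{AE}_p(S^1,S^2)=-E_p(\bolda^1,-\bolda^2).
\end{equation}
We prove the result of \citet[\S4]{sato} in the following form.

\begin{theorem}\label{thm:main}
Let $p\ge1$ be an integer. If $\rho_1,\dots,\rho_N$ have $L\ge2$ atoms in total, then $E_p(\boldw)$ can be computed exactly, by a deterministic algorithm, in $O(pL\log L)$ time. In particular, for each fixed integer $p\ge1$, $\mathrm{AE}_p(S^1,S^2)$ can be computed exactly in $O((n^2+m^2)\log(nm))$ time.
\end{theorem}

The three sums in $\mathrm{AE}_p$ can also be obtained separately. They equal $\frac14[E_p(\bolda^1,\bolda^2)-E_p(\bolda^1,-\bolda^2)]$, $E_p(\bolda^1,0)$, and $E_p(0,\bolda^2)$. Taking $s$ distributions with $n$ atoms each gives the $O(sn\log(sn))$ bound that \citet{sato} use to test graph generative models.

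\section{Pairwise Merge Anchor Energy}

This section proves Theorem~\ref{thm:main} with an algorithm that we call Pairwise Merge Anchor Energy (PM-AE). The proofs of the two propositions are in Appendix~\ref{sec:proofs}.

\textbf{Summary of PM-AE:}
Each atom occupies one step of a quantile function. The mass transported between two atoms is the overlap of their steps, which is an inner product of two indicators. We sort all atoms, group them into neighboring pairs, and account for the interaction inside each pair. By bilinearity, each pair can then be treated as a single item. This halves the number of items, so a logarithmic number of rounds suffices.

Formally, number all $L$ atoms so that their locations satisfy $x_1\le\dots\le x_L$, breaking ties arbitrarily. Let atom $r$ belong to $\rho_{i(r)}$ and have mass $\alpha_r$. Define
\begin{equation}\label{eq:steps}
t_r=\sum_{s<r\,:\;i(s)=i(r)}\alpha_s,\qquad
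I_r=[t_r,\,t_r+\alpha_r),\qquad
g_r=\boldw_{i(r)}\mathbf{1}_{I_r}.
\end{equation}

\begin{proposition}\label{prop:steps}
$\displaystyle E_p(\boldw)=2\sum_{r<s}(x_s-x_r)^p\,\ip{g_r}{g_s}.$
\end{proposition}

For two sequences $u,v$ of step functions of the same length, put $T(u,v)=\sum_{r<s}\ip{u_r}{v_s}$. The binomial theorem, with $0^0=1$, turns Proposition~\ref{prop:steps} into
\begin{equation}\label{eq:binomial}
E_p(\boldw)=\sum_{k=0}^pT(u^{(k)},v^{(k)}),\qquad
u_r^{(k)}=(-x_r)^k g_r,\qquad
v_s^{(k)}=2\binom pk x_s^{p-k}g_s.
\end{equation}
Each of these $p+1$ terms reduces to one of the same kind and half the length.

\begin{proposition}\label{prop:halve}
Let $u,v$ have even length, and set $u'_j=u_{2j-1}+u_{2j}$ and $v'_j=v_{2j-1}+v_{2j}$. Then
\[
T(u,v)=\sum_j\ip{u_{2j-1}}{v_{2j}}+T(u',v').
\]
\end{proposition}

Appending zero functions does not change $T$, and $T$ vanishes on sequences of length one. Therefore Eq.~\eqref{eq:binomial} and Proposition~\ref{prop:halve} show that Algorithm~\ref{alg:pm} returns $E_p(\boldw)$.

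\begin{algorithm}[ht]
\caption{Pairwise Merge Anchor Energy}\label{alg:pm}
\DontPrintSemicolon
Sort the atoms, form $g_1,\dots,g_L$ by Eq.~\eqref{eq:steps}, and set $E\leftarrow0$.\;
\For{$k=0,\dots,p$}{
  $(u,v)\leftarrow(u^{(k)},v^{(k)})$, padded with zero functions to length $2^{\lceil\log_2L\rceil}$\;
  \While{the length of $u$ exceeds $1$}{
    $E\leftarrow E+\ip{u_1}{v_2}+\ip{u_3}{v_4}+\cdots$\;
    $u\leftarrow(u_1+u_2,\,u_3+u_4,\,\dots)$, \quad $v\leftarrow(v_1+v_2,\,v_3+v_4,\,\dots)$\;
  }
}
\Return{$E$}
\end{algorithm}

We store a step function $\sum_h c_h\mathbf{1}_{[\tau_h,1)}$ as the list of its jumps $(\tau_h,c_h)$, sorted by position $\tau_h\in[0,1]$, with repetitions allowed. Thus a multiple of $g_r$ has two entries, and a padding function has none. Both operations in the algorithm take linear time:
\begin{itemize}
\item \emph{Sum.} A list for $f+g$ is obtained by merging the lists of $f$ and $g$.
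\item \emph{Inner product.} Let $\tau_1\le\dots\le\tau_q$ be the positions in the merged list, and let $\tau_{q+1}=1$. Let $F_h$ and $G_h$ be the running totals of the jumps of $f$ and of $g$ among the first $h$ entries. Both functions vanish before $\tau_1$, and they equal $F_h$ and $G_h$ on $[\tau_h,\tau_{h+1})$. Hence $\ip fg=\sum_{h=1}^q(\tau_{h+1}-\tau_h)F_hG_h$.
\end{itemize}

\textbf{Time Complexity:}
Sorting costs $O(L\log L)$. All $t_r$ are found in one pass with a counter for each distribution, and the coefficients in Eq.~\eqref{eq:binomial} cost $O(pL)$ in total. The lists in $u$ and $v$ always hold $4L$ entries altogether, since merging preserves their number. In one round, each list enters one sum and at most one inner product, so a round costs $O(L)$. There are $(p+1)\lceil\log_2L\rceil$ rounds, which gives $O(pL\log L)$. For AE, use Eq.~\eqref{eq:signed} with $L=n^2+m^2$ and $\log L=O(\log(nm))$. This proves Theorem~\ref{thm:main}.\qed

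\textbf{Comparison with SL-AE:}
The proof of \citet{sato} has three parts: a decomposition of the areas between CDFs into segments, an update rule between consecutive segments, and a dynamic range-sum structure such as that of \citet{fenwick}. Proposition~\ref{prop:steps} takes the place of the first part. Their update rule splits the other family of CDFs according to whether they lie above or below the moving one, both before and after its jump. It needs eight range queries and four updates per event, on four trees. Here the rule and the trees are replaced by Proposition~\ref{prop:halve} and the merge of two sorted lists. That merge is already needed to evaluate a single distance by Eq.~\eqref{eq:quantile}.

The area formula behind SL-AE is also specific to $p=1$. For example, $W_p^p(\delta_0,\delta_2)=2^p$, whereas the $p$-th power of the gap between the CDFs integrates to $2$. A sweep can handle larger $p$ by running over quantile levels and storing higher moments in the trees, but \citet{sato} do not write out an extension. In our proof, Eq.~\eqref{eq:binomial} already contains it.

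\section{Conclusion}

We have shown that the quasi-linear complexity of the AE distance follows from the bilinearity of interval overlaps. One sort and logarithmically many rounds of merging compute it exactly, for each fixed integer exponent and without assumptions on weights, signs of costs, or ties. The asymptotic bound is that of \citet{sato}. Our gain is a shorter and more elementary argument, and we make no claim about running times in practice.

\begin{thebibliography}{12}

\bibitem[Bentley(1980)]{bentley}
J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Communications of the ACM}, 23(4):214--229, 1980.

\bibitem[Chaudhuri and Hu(2018)]{chaudhuri}
A.~Chaudhuri and W.~Hu. A fast algorithm for computing distance correlation. arXiv:1810.11332, 2018.

\bibitem[Fenwick(1994)]{fenwick}
P.~M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24(3):327--336, 1994.

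\bibitem[Heinrich(1996)]{heinrich}
S.~Heinrich. Efficient algorithms for computing the $L_2$-discrepancy. \emph{Mathematics of Computation}, 65(216):1621--1633, 1996.

\bibitem[Huo and Sz\'ekely(2016)]{huo}
X.~Huo and G.~J. Sz\'ekely. Fast computing for distance covariance. \emph{Technometrics}, 58(4):435--447, 2016.

\bibitem[Knight(1966)]{knight}
W.~R. Knight. A computer method for calculating Kendall's tau with ungrouped data. \emph{Journal of the American Statistical Association}, 61(314):436--439, 1966.

\bibitem[M\'emoli(2011)]{memoli}
F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11(4):417--487, 2011.

\bibitem[Piening and Beinert(2025a)]{pieninga}
M.~Piening and R.~Beinert. A novel sliced fused Gromov--Wasserstein distance. arXiv:2508.02364, 2025a.

\bibitem[Piening and Beinert(2025b)]{pieningb}
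M.~Piening and R.~Beinert. Slicing Wasserstein over Wasserstein via functional optimal transport. arXiv:2509.22138, 2025b.

\bibitem[Santambrogio(2015)]{santambrogio}
F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem[Sato et~al.(2020)]{sato}
R.~Sato, M.~Cuturi, M.~Yamada, and H.~Kashima. Fast and robust comparison of probability measures in heterogeneous spaces. arXiv:2002.01615, 2020.

\bibitem[Sz\'ekely and Rizzo(2013)]{szekely}
G.~J. Sz\'ekely and M.~L. Rizzo. Energy statistics: A class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143(8):1249--1272, 2013.

\end{thebibliography}

\appendix

\section{Worked Example}

\begin{example}
Let $S^1$ consist of two points at distance $1$ with weights $(\frac14,\frac34)$, and let $S^2$ consist of two points at distance $2$ with weights $(\frac12,\frac12)$. We write a function as the vector of its values on the four quarters of $[0,1)$. The quantile functions are $(0,1,1,1)$ and $(0,0,0,1)$ for $S^1$, and $(0,0,2,2)$ twice for $S^2$. The definition gives
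\[
\mathrm{AE}_p=2\Big(\frac14\cdot\frac34+\frac34\cdot\frac{2^p+1}{4}\Big)-\frac3{16}-0=\frac{9+6\cdot2^p}{16}.
\]
The sorted locations are $0,0,0,0,1,1,2,2$, and
\[
A=g_1+\dots+g_4=\tfrac14(0,-1,3,0),\quad
B=g_5+g_6=\tfrac14(0,1,1,4),\quad
D=g_7+g_8=(0,0,-1,-1).
\]
Summed over $k$, the first round of Algorithm~\ref{alg:pm} contributes $0$, because paired atoms have equal locations. The second contributes $2\ip BD=-10/16$, and the third contributes $2\ip AB+2\cdot2^p\ip AD=(1-6\cdot2^p)/16$. The total is $-\mathrm{AE}_p$, in agreement with Eq.~\eqref{eq:signed}.
\end{example}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
For each $i$, the intervals $I_r$ with $i(r)=i$ partition $[0,1)$ from left to right, and $|I_r|=\alpha_r$. The function equal to $x_r$ on each of them is therefore a quantile function of $\rho_i$. So Eq.~\eqref{eq:quantile} takes its usual discrete form
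\[
W_p^p(\rho_i,\rho_j)=\sum_{r\,:\,i(r)=i}\ \sum_{s\,:\,i(s)=j}|x_s-x_r|^p\,|I_r\cap I_s|.
\]
Multiplying by $\boldw_i\boldw_j$ and summing over $i,j$ gives $E_p(\boldw)=\sum_{r,s}|x_s-x_r|^p\ip{g_r}{g_s}$. The summand is symmetric in $r,s$ and vanishes for $r=s$. Since $x_s\ge x_r$ for $r<s$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
Group the indices into blocks $\{2j-1,2j\}$. The pairs $r<s$ inside a block contribute $\sum_j\ip{u_{2j-1}}{v_{2j}}$. For $j<l$, the four pairs with $r$ in block $j$ and $s$ in block $l$ contribute $\ip{u'_j}{v'_l}$ by bilinearity, and these terms sum to $T(u',v')$.
\end{proof}

\end{document}
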